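# Convergence and cycling of the overlapping multiplicative Schwarz method for nonsymmetric positive definite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be positive definite but not necessarily symmetric, with numerical range in the sector $|\arg z|\le\theta$. We prove that the overlapping multiplicative Schwarz method converges linearly for every linear complementarity problem with matrix $A$ if $\tan\theta\le 1/(20N\Gamma)$. Here $N$ counts the neighbours of a subdomain, and $\Gamma$ measures the local stability of a partition of unity. The condition involves neither the number of subdomains nor the condition number, and the order of the subdomains may change in every sweep. For $N\ge2$ and $\Gamma$ above an absolute constant, it is sharp in the worst case up to an absolute factor. In particular, the method can cycle on two subdomains at arbitrarily small angles. In the same range we determine the order of the threshold for every amount of symmetric local damping. The convergence theorem also covers nonstationary multiplicative multisplittings with uniformly stable local solvers.

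## 1. Introduction

Given $A\in\mathbb R^{n\times n}$, $F\in\mathbb R^n$ and an obstacle $\phi$, the linear complementarity problem (LCP) asks for $x\in\mathbb R^n$ with

$$x\ge\phi,\qquad Ax-F\ge0,\qquad (x-\phi)^T(Ax-F)=0. \tag{1.1}$$

We allow $\phi_p=-\infty$, in which case the $p$th condition reads $(Ax-F)_p=0$. Linear systems are therefore included.

Splitting and Schwarz methods for (1.1) are well understood in two situations [1]. If $A$ is symmetric positive definite, the iterates decrease an energy. This underlies the work of Cryer [2], Luo and Tseng [3], and Badea, Tai and Wang [4], and the recent sharp estimate of Park [5]. If $A$ is an $M$-matrix, the iterates can be compared componentwise [6]. Building on the linear theory in [7], Yang and Li [8] introduced a multiplicative multisplitting method and carried componentwise comparison to $H$-matrices with positive diagonal.

A finite element discretization of a nonsymmetric elliptic operator need not belong to either class, even when it is positive definite. For linear systems, nonsymmetric problems are treated by Cai and Widlund [9] with a sufficiently fine coarse grid, and by Zhang and Benzi [10] for certain stationary splittings. For nonlinear problems and disjoint blocks, Chow, Wu and Yin [11] use diminishing steps, or a fixed step limited by the strong monotonicity constant. Song and Diakonikolas [12] change the iteration by adding extrapolation.

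For overlapping Schwarz methods with constraints, the closest work we know is that of Badea [13], who adds a small nonpotential term to a minimization problem. If the skew part of $A$ is estimated as such a perturbation, sweep by sweep, it must be small relative to the reciprocal of a global decomposition constant. The admissible nonsymmetry then tends to zero as the subdomains shrink.

This paper determines, up to an absolute factor, how much nonsymmetry the Schwarz method tolerates. Let $\theta$ be the half-angle of the numerical range of $A$, and let $N$ and $\Gamma$ be the local constants of Definition 2.3. Let $\beta\ge0$ be a damping parameter, with $\beta=0$ giving the classical method. We prove three results.

* The method converges linearly for all data, and for all orders in which each sweep visits each subdomain once, if
$$\tan\theta\le\frac1{20}\cdot\frac{1+2\beta}{\Gamma\,(N+\beta)}. \tag{1.2}$$
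For finite elements with overlap proportional to the subdomain size, this allows a fixed sector, independent of the mesh and of the number of subdomains.
* Let $N\ge2$ and $\beta\ge0$, and let $\Gamma$ exceed an absolute constant. Then the first statement becomes false if $1/20$ is replaced by a sufficiently large absolute constant.
* For disjoint subdomains, every $\theta<\pi/2$ is admissible once $\beta\ge3N\tan\theta\sec\theta$.

Thus overlap can destroy convergence, and no damping chosen from $\theta$, $N$ and $\Gamma$ alone restores it in general. Condition (1.2) is a small-angle condition, so it complements the theorem of [8] without containing it. Its sharpness is a worst-case statement over matrices, and our examples do not come from finite elements.

The convergence proof has no decreasing merit function. It tests the problem at each sweep against a convex combination of all past and future iterates, which controls a half-order difference of the whole sequence. Half-order time derivatives were used for parabolic equations by Kaplan [14] and for evolution inequalities by Savaré [15]. Convolutions with the sign pattern that we need are the multipliers of Zames and Falb [16], brought into the analysis of algorithms in [17]. The step from summability to geometric decay follows Datko [18]. The use of roots of unity and a polytope to build a cycle is borrowed from work on the heavy-ball method [19].

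Section 2 fixes the notation and states the algorithms. Section 3 proves a general convergence theorem. Section 4 applies it to multiplicative multisplittings, the Schwarz method and finite elements. Section 5 constructs the cycles.

## 2. Preliminaries

Write $A=S+K$ with $S=S^T$ and $K=-K^T$. Throughout, $S$ is positive definite. We use $\langle\cdot,\cdot\rangle$ for the Euclidean inner product. For real or complex $v$ we put $\|v\|=(v^*Sv)^{1/2}$, and $\|v\|_W=(v^*Wv)^{1/2}$ when $W$ is symmetric positive semidefinite.

**Definition 2.1.** The *angle* $\theta\in[0,\pi/2)$ of $A$ is given by $\tan\theta=\gamma:=\|S^{-1/2}KS^{-1/2}\|_2$.

Equivalently, $\theta$ is the least number with $|\arg v^*Av|\le\theta$ for all complex $v\neq0$. Since $I+S^{-1/2}KS^{-1/2}$ is normal,

$$|u^*Kv|\le\gamma\|u\|\|v\|,\qquad |u^*Av|\le\sec\theta\,\|u\|\|v\|. \tag{2.1}$$

**Lemma 2.2** ([20]). *If the symmetric part of $A$ is positive definite, then (1.1) has exactly one solution.*

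Denote the solution by $x^\star$ and put $w=Ax^\star-F$. For $x\ge\phi$ we have $\langle w,x-x^\star\rangle\ge0$. We measure the error by

$$J(x)=\tfrac12\|x-x^\star\|^2+\langle w,x-x^\star\rangle .$$

Let $I_1,\dots,I_m$ be nonempty sets, called subdomains, that cover $\{1,\dots,n\}$. Let $V_i$ be the space of vectors supported in $I_i$, identified with $\mathbb R^{I_i}$. Let $A_i$ and $S_i$ be the principal submatrices on $I_i$. Write $i\sim j$ if $a_{pq}\ne0$ or $a_{qp}\neq0$ for some $p\in I_i$ and $q\in I_j$. In particular, $i\sim j$ whenever $I_i$ meets $I_j$.

**Definition 2.3.** Fix nonnegative diagonal matrices $\Theta_i$, supported in $I_i$, with $\sum_i\Theta_i=I$. Put
$$\Gamma_{ij}=\max\{\|\Theta_iv\|:v\in V_j,\ \|v\|=1\},\qquad W_0=\sum_i\Theta_iS\Theta_i .$$

1. The *neighbour number* is $N=\max_i\#\{j:j\sim i\}$.
2. The *overlap constant* $\Gamma$ is the largest row or column sum of $(\Gamma_{ij})$.
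3. A *decomposition constant* is any $C_0\ge1$ such that $\|v\|_{W_0}\le C_0\|v\|$ for all $v$.

The matrices $\Theta_i$ enter only the analysis. We have $1\le\Gamma\le NC_0$, and $\Gamma=1$ for disjoint subdomains. The constant $\Gamma$ concerns vectors supported in a single subdomain, whereas $C_0$ concerns all vectors.

The following is the method of [8] for splittings localized to the subdomains. The matrices $B_{k,i}$ and $E_{k,i}$ act on $V_i$, and $E_{k,i}$ is diagonal with entries in $(0,1]$.

**Algorithm 1** (Multiplicative multisplitting method).

*Step 1.* Choose $x^0\ge\phi$ and set $k=1$.

*Step 2.* Set $z=x^{k-1}$. Visit every $i\in\{1,\dots,m\}$ once, in an order that may depend on $k$. At each visit, find $\xi\in V_i$ such that, in the components belonging to $I_i$,
$$z+\xi\ge\phi,\qquad \lambda:=B_{k,i}\xi+Az-F\ge0,\qquad (z+\xi-\phi)^T\lambda=0. \tag{2.2}$$
Then replace $z$ by $z+E_{k,i}\xi$.

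*Step 3.* Set $x^k=z$, increase $k$ by one, and return to Step 2.

**Algorithm 2** (Multiplicative Schwarz method with damping $\beta\ge0$). Apply Algorithm 1 with $E_{k,i}=I$ and $B_{k,i}=A_i+\beta S_i$.

All intermediate vectors satisfy $z\ge\phi$. Algorithm 2 may also be started from an arbitrary vector, because its first sweep produces a vector $\ge\phi$.

The next lemma supplies the weights for our test vectors.

**Lemma 2.4.** *Let $0<r\le\sqrt3$. On the circle $|\zeta|=r$ we have $|1-\zeta|=\sum_{l\in\mathbb Z}q_l\zeta^l$, where*
$$0<q_0\le2,\qquad q_l\le0\ \ (l\ne0),\qquad \sum_lq_l=\sum_lq_lr^{2l}=0 .$$
*Both of these sums converge absolutely, and so does $\sum_l q_lr^l$.*

**Proof.** On the circle, $|1-\zeta|^2=(1+r^2)(1-p(\zeta))$ with $p(\zeta)=(\zeta+r^2\zeta^{-1})/(1+r^2)$. The coefficients of $p$ are nonnegative, $p(1)=p(r^2)=1$, and $p(r)\le1$. Insert $p$ into the series $\sqrt{1-p}=1-\sum_{j\ge1}a_jp^j$, in which $a_j>0$ and $\sum_j a_j=1$. This gives the signs, the two identities and the absolute convergence. Finally, $q_0$ is the mean of $|1-\zeta|$ over the circle, so $0<q_0\le\sqrt{1+r^2}\le2$. ∎

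## 3. A general convergence theorem

For a sequence $x^k\ge\phi$, $k\ge0$, write
$$e^k=x^k-x^\star,\qquad d^k=x^k-x^{k-1},\qquad s^k=Ax^k-F=Ae^k+w,\qquad J_k=J(x^k).$$

**Definition 3.1.** Let $b,c,t,\kappa\ge0$. The sequence is *admissible* with these parameters if there are numbers $\Delta_k$ and a symmetric matrix $W$ with $0\preceq W\preceq\kappa S$ such that, for all $k\ge1$ and all $y\ge\phi$,

$$\langle s^k,d^k\rangle-\tfrac12\|d^k\|^2\le-\Delta_k, \tag{3.1}$$

$$\|d^k\|_W^2\le\Delta_k, \tag{3.2}$$

$$\langle s^k+tWd^k,\,x^k-y\rangle\le b\sqrt{\Delta_k}\,\|x^k-y\|_W+c\Delta_k . \tag{3.3}$$

For symmetric $A$, these are sufficient decrease and approximate optimality conditions of the kind used in [3,4]. For nonsymmetric $A$, they do not force $J_k$ to decrease.

In this section the sequence is admissible, and
$$\Lambda=1+c+t\kappa+\tfrac12(b+t)^2\kappa .$$

**Lemma 3.2.** *For $k\ge1$,*

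$$J_k-J_{k-1}+\Delta_k\le-\langle Ke^k,d^k\rangle, \tag{3.4}$$

$$\tfrac12J_k+\Delta_k\le(1+2\gamma^2)J_{k-1}, \tag{3.5}$$

$$J_k\le\Lambda\Delta_k . \tag{3.6}$$

**Proof.** We have $J_k-J_{k-1}=\langle Se^k+w,d^k\rangle-\frac12\|d^k\|^2$. Hence (3.1) gives (3.4). The right side of (3.4) satisfies
$$-\langle Ke^k,d^k\rangle=\langle Ke^k,e^{k-1}\rangle\le2\gamma\sqrt{J_kJ_{k-1}}\le\tfrac12J_k+2\gamma^2J_{k-1},$$
which gives (3.5). Finally, take $y=x^\star$ in (3.3) and use (3.2):
$$\|e^k\|^2+\langle w,e^k\rangle\le(b+t)\sqrt{\kappa\Delta_k}\,\|e^k\|+c\Delta_k\le\tfrac12\|e^k\|^2+\Lambda\Delta_k .$$
This is (3.6). ∎

The main step is to bound the right side of (3.4) after summing over $k$.

**Lemma 3.3.** *Suppose that $\gamma(b+2c)\le1-\mu$ with $0<\mu\le1$, and put $r_*^2=1+\mu/(4\Lambda)$. There is a constant $C_1>1$, bounded by a polynomial in $\sec\theta,b,c,t,\kappa,1/\mu$, with the following property. If $0<r\le r_*$ and $\mathcal J:=\sum_{k\ge0}r^{2k}J_k$ is finite, then $\mathcal J\le C_1J_0$.*

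**Proof.** By (3.5), the sum $\mathcal D=\sum_{k\ge1}r^{2k}\Delta_k$ is finite. Put $e^k=0$ for $k<0$. For all $k\in\mathbb Z$, define
$$d^k=e^k-e^{k-1},\qquad u^k=\sum_{l\in\mathbb Z}q_le^{k-l},$$
with $q_l$ from Lemma 2.4. The series converges absolutely, since $r^j\|e^j\|$ is bounded.

Write $[f,g]=\sum_{k\in\mathbb Z}r^{2k}\langle f^k,g^k\rangle$ and $\hat e(\zeta)=\sum_k e^k\zeta^k$. Let $\oint$ denote the mean over $|\zeta|=r$. On this circle, $\hat d=(1-\zeta)\hat e$ and $\hat u=|1-\zeta|\hat e$. Define
$$X=\oint|1-\zeta|\,\|\hat e\|^2<\infty .$$
Parseval's identity and (2.1) give
$$[Ae,u]=X,\qquad |[Ke,d]|\le\gamma X,\qquad [Wu,u]=[Wd,d]\le\mathcal D+2\kappa J_0 . \tag{3.7}$$
Moreover, $\operatorname{Re}(1-\zeta)\ge1-r_*\ge-\mu/(4\Lambda)$ and $t\kappa\le\Lambda$. Therefore
$$t[Wd,u]=t\oint|1-\zeta|\operatorname{Re}(1-\zeta)\,\|\hat e\|_W^2\ge-\tfrac\mu4X .$$
By Lemma 2.4 and absolute convergence,
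$$\sum_{k\in\mathbb Z}r^{2k}\langle w,u^k\rangle=\Big(\sum_lq_lr^{2l}\Big)\sum_{j\ge0}r^{2j}\langle w,e^j\rangle=0 .$$
Consequently the numbers $T_k=\langle Ae^k+w+tWd^k,u^k\rangle$ satisfy
$$\sum_{k\in\mathbb Z}r^{2k}T_k\ge(1-\tfrac\mu4)X. \tag{3.8}$$

We now bound each $T_k$ from above.

*Case $k\ge1$.* The vector
$$y=x^k-\frac{u^k}{q_0}=\sum_{l\ne0}\frac{|q_l|}{q_0}\,(x^\star+e^{k-l})$$
is a convergent convex combination of vectors $\ge\phi$. Thus $y\ge\phi$, and (3.3) gives
$$T_k\le b\sqrt{\Delta_k}\,\|u^k\|_W+2c\Delta_k .$$
Using $\sqrt{\Delta_k}\|u^k\|_W\le\frac12(\Delta_k+\|u^k\|_W^2)$ and (3.7), we obtain
$$\sum_{k\ge1}r^{2k}T_k\le(b+2c)\mathcal D+b\kappa J_0 .$$

*Case $k<0$.* Here $e^k=d^k=0$, so $T_k=\sum_{l\neq0}q_l\langle w,e^{k-l}\rangle\le0$.

*Case $k=0$.* We have $d^0=e^0$ and $\langle w,u^0\rangle\le q_0\langle w,e^0\rangle\le2J_0$. Also $u^0=\oint|1-\zeta|\hat e$, so $\|u^0\|^2\le q_0X\le2X$. Hence
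$$T_0\le2(\sec\theta+t\kappa)\sqrt{J_0X}+2J_0\le\tfrac\mu4X+\Big(\tfrac4\mu(\sec\theta+t\kappa)^2+2\Big)J_0 .$$

Put $C_2=b\kappa+2+4(\sec\theta+t\kappa)^2/\mu$. The three cases and (3.8) give
$$(1-\tfrac\mu2)X\le(b+2c)\mathcal D+C_2J_0.$$
Since $1-\mu\le(1-\frac\mu2)^2$, it follows that
$$\gamma X\le(1-\tfrac\mu2)\mathcal D+2\gamma C_2J_0 . \tag{3.9}$$

Multiply (3.4) by $r^{2k}$ and sum over $k\ge1$. Since $\langle Ke^0,d^0\rangle=0$, (3.7) yields $(1-r^2)\mathcal J+\mathcal D\le J_0+\gamma X$. With (3.9), this becomes
$$(1-r^2)\mathcal J+\tfrac\mu2\mathcal D\le(1+2\gamma C_2)J_0 .$$
Now $\mathcal D\ge(\mathcal J-J_0)/\Lambda$ by (3.6), and $r^2-1\le\mu/(4\Lambda)$. The claim follows with $C_1=8\Lambda(1+\gamma C_2)/\mu$. ∎

It remains to remove the assumption that $\mathcal J$ is finite.

**Theorem 3.4.** *Let $\{x^k\}$ be admissible, and let $(b+2c)\tan\theta\le1-\mu$ with $0<\mu\le1$. Then*
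$$J(x^k)\le C_1\Big(1+\frac{\mu}{4\Lambda}\Big)^{-k}J(x^0),\qquad k\ge0 .$$

**Proof.** Let $R$ be the supremum of those $r\in(0,r_*]$ for which $\sum_k r^{2k}J_k<\infty$. By (3.5), such $r$ exist. Every tail of the sequence is admissible with the same parameters. Apply Lemma 3.3 to the tail starting at $j$, and let $r\uparrow R$. Monotone convergence gives
$$U_j:=\sum_{k\ge j}R^{2k}J_k\le C_1R^{2j}J_j .$$
Hence $U_{j+1}=U_j-R^{2j}J_j\le(1-1/C_1)U_j$. Thus $R^{2k}J_k$ decays geometrically, and $\sum_k r^{2k}J_k$ converges for some $r>R$. This forces $R=r_*$, and the bound for $U_0$ proves the theorem. ∎

**Remark 3.1.** For $c=0$, the threshold $b\tan\theta=1$ cannot be raised. Identify $\mathbb R^2$ with $\mathbb C$, and take $A=\varepsilon(1-\mathrm i\gamma)$, $F=0$ and no obstacle. The iteration $Ax^k+(1+\mathrm ib)d^k=0$ is admissible with $W=I$, $t=1$ and $\Delta_k=|d^k|^2$. Each step divides the iterate by $1+\varepsilon(1-\mathrm i\gamma)/(1+\mathrm ib)$. If $b\gamma>1$ and $\varepsilon>0$ is small, this number has modulus less than one.

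## 4. Applications to multisplitting and Schwarz methods

Put $G_{k,i}=B_{k,i}E_{k,i}^{-1}-A_i$. We call the multisplitting *uniformly stable* if there are $\sigma>0$, $\ell\ge0$ and $0<\epsilon\le1$ such that, for all $k,i$ and all $u,v\in V_i$,

$$\langle G_{k,i}v,v\rangle\ge\tfrac{\sigma-1}2\|v\|^2,\qquad |\langle G_{k,i}v,u\rangle|\le\ell\|u\|\|v\|,\qquad E_{k,i}\ge\epsilon I . \tag{4.1}$$

For example, $B_{k,i}=A_i/\omega_{k,i}$ and $E_{k,i}=I$ qualify whenever the $\omega_{k,i}$ stay in a compact subset of $(0,2)$. Under (4.1), problem (2.2) is an LCP for $E_{k,i}\xi$ with the positive definite matrix $A_i+G_{k,i}$. It is therefore uniquely solvable. We write $L=N+\ell$.

Fix a sweep of Algorithm 1. Number the subdomains in the order of their visits, and drop the index $k$. Let $\xi_i,\lambda_i\in V_i$ be the vectors in (2.2), and put
$$\delta_i=E_i\xi_i,\qquad z^i=x^{k-1}+\delta_1+\dots+\delta_i,\qquad x=z^m,$$
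$$D=\sum_i\|\delta_i\|^2,\qquad P=-\sum_i\langle\lambda_i,\delta_i\rangle .$$

**Lemma 4.1.** *Under (4.1), we have $P\ge0$ and, for every $y\ge\phi$,*

$$\langle s,d\rangle-\tfrac12\|d\|^2\le-P-\tfrac12(\sigma-\gamma N)D, \tag{4.2}$$

$$\|d\|_{W_0}^2\le\Gamma^2D, \tag{4.3}$$

$$\langle s,x-y\rangle\le L\sec\theta\,\big(\sqrt D\,\|x-y\|_{W_0}+2\Gamma D\big)+(\epsilon^{-1}-1)P. \tag{4.4}$$

**Proof.** Complementarity in (2.2) gives, for every component $p$,
$$(\lambda_i)_p\,(z^{i-1}+\xi_i-y)_p\le0 . \tag{4.5}$$
The choice $y=z^{i-1}$ shows that
$$(\lambda_i)_p(\delta_i)_p\le0 . \tag{4.6}$$
In particular, $P\ge0$. On $I_i$ we have $\lambda_i=Az^i-F+G_i\delta_i$, and hence
$$s=\lambda_i+\rho_i\ \text{ on }I_i,\qquad \rho_i=\Big(A\sum_{j>i}\delta_j\Big)\Big|_{I_i}-G_i\delta_i . \tag{4.7}$$

Since $d=\sum_i\delta_i$, it follows that
$$\langle s,d\rangle-\tfrac12\|d\|^2=-P-\sum_i\langle G_i\delta_i,\delta_i\rangle-\tfrac12D+\sum_{i<j}\langle K\delta_j,\delta_i\rangle .$$
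Only pairs with $i\sim j$ contribute to the last sum, so it is at most $\gamma ND/2$. This proves (4.2).

By the Schur test, the matrix $(\Gamma_{ij})$ has spectral norm at most $\Gamma$. Since $\|\Theta_id\|\le\sum_j\Gamma_{ij}\|\delta_j\|$, we obtain (4.3).

For (4.4), put
$$r_i=\ell\|\delta_i\|+\sec\theta\sum_{j\sim i}\|\delta_j\|.$$
Then $|\langle\rho_i,v\rangle|\le r_i\|v\|$ for $v\in V_i$, and $(\sum_i r_i^2)^{1/2}\le L\sec\theta\sqrt D$. By (4.7),
$$\langle s,x-y\rangle=\sum_i\langle\rho_i,\Theta_i(x-y)\rangle+\sum_i\langle\lambda_i,\Theta_i(x-y)\rangle .$$
The first sum is at most $L\sec\theta\sqrt D\,\|x-y\|_{W_0}$. In the second, insert
$$x-y=(z^{i-1}+\xi_i-y)+(\delta_i-\xi_i)+\sum_{j>i}\delta_j .$$
The first part contributes at most zero, by (4.5). The second contributes at most $(\epsilon^{-1}-1)P$, by (4.6) and $0\le\Theta_i\le I$.

For the third part, note that $\Theta_i\delta_j$ is supported in $I_i\cap I_j$. There $\lambda_i=\lambda_j+\rho_j-\rho_i$, and $\langle\lambda_j,\Theta_i\delta_j\rangle\le0$ by (4.6). Thus
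$$\sum_{i<j}\langle\lambda_i,\Theta_i\delta_j\rangle\le\sum_{i,j}(r_i+r_j)\Gamma_{ij}\|\delta_j\|\le2\Gamma L\sec\theta\,D .$$
This proves (4.4). ∎

**Theorem 4.2.** *Let the multisplitting satisfy (4.1), and let*
$$\tan\theta\le\min\Big\{\frac{\sigma}{20\,\Gamma(N+\ell)},\ \frac\epsilon4\Big\}.$$
*Then, for all $F$, $\phi$ and $x^0\ge\phi$, and for all orders of the sweeps, Algorithm 1 satisfies*
$$J(x^k)\le C\Big(1+\frac1R\Big)^{-k}J(x^0),\qquad R=\frac{11}\epsilon+\frac{69(N+\ell)^2C_0^2}{\sigma}.$$
*The constant $C$ depends only on $N,C_0,\sigma,\ell,\epsilon$.*

**Proof.** From (4.1) we have $\sigma\le1+2\ell\le2L$. Hence $\gamma\le1/10$, $\sec\theta\le1.1$ and $\gamma N\le\sigma/20$. Put
$$a=0.44\,\sigma,\qquad Q=\Gamma L/\sigma,\qquad \Delta_k=P+aD,\qquad W=a\Gamma^{-2}W_0 .$$
By Lemma 4.1, the sequence is admissible with
$$t=0,\qquad b=\tfrac52Q,\qquad c=\max\{5Q,\ \epsilon^{-1}-1\},\qquad\kappa=aC_0^2/\Gamma^2 .$$
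We have $\gamma(b+2c)\le\frac18+\frac12$, so Theorem 3.4 applies with $\mu=\frac38$. Moreover,
$$\Lambda\le\epsilon^{-1}+5Q+1.375\,L^2C_0^2/\sigma.$$
Since $\Gamma\le NC_0$, we have $Q\le L^2C_0^2/\sigma$. Therefore $4\Lambda/\mu\le R$. ∎

**Theorem 4.3.** *Consider Algorithm 2 with arbitrary $F$, $\phi$, $x^0\ge\phi$ and sweep orders.*

*(a) If (1.2) holds, then*
$$J(x^k)\le C\Big(1+\frac{1+2\beta}{80(N+\beta)^2C_0^2}\Big)^{-k}J(x^0),$$
*where $C$ depends only on $N,C_0,\beta$.*

*(b) If the subdomains are disjoint and $\beta\ge3N\tan\theta\sec\theta$, then $J(x^k)\le C(1+c'/C_0^2)^{-k}J(x^0)$. Here $c'>0$ depends only on $N,\theta,\beta$, and $C$ depends only on these and on $C_0$.*

**Proof.** Condition (4.1) holds with $\sigma=1+2\beta$, $\ell=\beta$ and $\epsilon=1$.

(a) Inequality (1.2) implies $\gamma\le1/10$, and we have $(N+\beta)^2\ge\sigma$. The claim follows from Theorem 4.2.

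(b) Now $W_0$ is the block diagonal part of $S$, and $D=\|d\|_{W_0}^2$. Also $x=z^{i-1}+\xi_i$ on $I_i$. Hence (4.5) and (4.7) give
$$\langle s+\beta W_0d,\,x-y\rangle\le N\sec\theta\sqrt D\,\|x-y\|_{W_0}.$$
Put $a=\frac12(\sigma-\gamma N)$, so that $a\ge\frac12+\frac56\beta$. By (4.2), the sequence is admissible with
$$\Delta_k=aD,\quad W=aW_0,\quad t=\beta/a,\quad b=N\sec\theta/a,\quad c=0,\quad\kappa=aC_0^2.$$
Since $\gamma b\le\beta/(3a)\le\frac25$, Theorem 3.4 applies. ∎

We next evaluate the constants for an obstacle problem on a bounded polyhedral domain $\Omega$. Let $A$ be the stiffness matrix of
$$\mathfrak a(u,v)=\int_\Omega\mathcal K\nabla u\cdot\nabla v+(\mathbf b\cdot\nabla u)\,v+c_0uv$$
for Lagrange elements of fixed degree in $H_0^1(\Omega)$, on a shape-regular simplicial mesh of size $h$. The obstacle is imposed at the nodes. We assume the following.

* The coefficients are bounded, and $k_0|v|_{H^1}^2\le\mathfrak a(v,v)\le k_1|v|_{H^1}^2$ with $k_0>0$.
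* Each open subdomain $\Omega_i$ is the interior of a union of elements, has diameter at most $H\le1$, and meets at most $N_0$ subdomains. The set $I_i$ consists of the nodes in $\Omega_i$.
* There is a Lipschitz partition of unity $\vartheta_i\ge0$, with $\vartheta_i=0$ on $\Omega\setminus\Omega_i$ and $|\nabla\vartheta_i|\le k_2/H$.

**Corollary 4.4.** *Under these assumptions there are $\theta_0,c'>0$, independent of $h$, $H$ and the number of subdomains, with the following property. If $\theta\le\theta_0$, the undamped Schwarz method satisfies*
$$J(x^k)\le C(1+c'H^2)^{-k}J(x^0)$$
*for all data and all sweep orders. The constant $C$ may depend on $H$, but not on $h$.*

**Proof.** Clearly $N\le N_0$. Let $\Theta_iv=\Pi_h(\vartheta_iv)$, where $\Pi_h$ is nodal interpolation. On each element, write $\Theta_iv=\bar\vartheta_iv+\Pi_h((\vartheta_i-\bar\vartheta_i)v)$, with $\bar\vartheta_i$ the mean of $\vartheta_i$ there. The inverse inequality gives
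$$|\Theta_iv|_{H^1}\le C\big(|v|_{H^1(\Omega_i)}+H^{-1}\|v\|_{L^2(\Omega_i)}\big).$$
For $v\in V_j$, Friedrichs' inequality gives $\|v\|_{L^2}\le H|v|_{H^1}$. Hence $\Gamma\le C$. Friedrichs' inequality on $\Omega$ allows $C_0=C/H$. Now apply Theorem 4.3(a). ∎

**Remark 4.1.** Estimating the right side of (3.4) separately in each sweep would require $\tan\theta=O(1/C_0)$, which here means $O(H)$. Lemma 3.3 replaces the global constant $C_0$ by the local constant $\Gamma$.

**Remark 4.2.** Positive row scaling changes neither (1.1) nor the undamped iterates, so it suffices that a scaled matrix has a small angle. For example, let $\mathcal K$ be symmetric and uniformly positive definite, let $c_0\ge0$, and let $\mathbf b=\mathcal K\nabla\Psi$ with $\Psi$ smooth on $\overline\Omega$. The form $\mathfrak a(u,e^{-\Psi}v)$ is then symmetric and coercive. Scaling the rows by the nodal values of $e^{-\Psi}$ produces the form $\mathfrak a(u,\Pi_h(e^{-\Psi}v))$. By the superapproximation estimate $\|(I-\Pi_h)(e^{-\Psi}v)\|_{H^1}\le Ch\|v\|_{H^1}$ [21], this form is coercive with angle $O(h)$ for small $h$. The proof of Corollary 4.4 therefore applies to such drifts of any size once $h\le h_0$, with $h_0$ independent of $H$.

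## 5. Cycling for overlapping subdomains

We now show that the right side of (1.2) has the correct order in $N$, $\Gamma$ and $\beta$ simultaneously.

Fix $m\ge2$ and $\beta\ge0$, and put $\sigma=1+2\beta$. Let $M\ge2m$ be a multiple of $m$, and define
$$\tau=\frac\pi M,\qquad\psi=\frac\pi m,\qquad\alpha=\psi-\tau,\qquad\zeta=e^{2\mathrm i\tau},\qquad\omega=e^{-2\mathrm i\psi},$$
$$\eta=\sin\tau\,|\cot\alpha+\mathrm i\sigma| .$$
In this section, the constants implied by $O(\cdot)$ and $\asymp$ are absolute. Since $|\cot\alpha+\mathrm i\sigma|^2=\sin^{-2}\alpha+4\beta(1+\beta)$ and $\psi/2\le\alpha<\psi$, we have
$$\eta\asymp(m+\beta)/M,\qquad\sigma\tau=O(\eta),\qquad\tau/\psi=O(\eta). \tag{5.1}$$

We regard $\mathbb C^q$ as $\mathbb R^{2q}$, with $\langle u,v\rangle=\operatorname{Re}u^*v$. For a sequence $v^l$, write $\tilde v^l=v^l+\beta(v^l-v^{l-1})$. This operation multiplies the sequences $\zeta^l$ and $(\omega\zeta)^l$ by, respectively,
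$$m_0=1+\beta(1-\bar\zeta)=1+O(\sigma\tau),\qquad m_1=1+\beta(1-\bar\omega\bar\zeta)=e^{\mathrm i\alpha}(\cos\alpha-\mathrm i\sigma\sin\alpha).$$
Put $\rho=\sin\tau/\sin\alpha$, so that $\eta=\rho|m_1|$. Finally, put
$$Y=\frac{1-\bar\zeta}{1-\bar\omega\bar\zeta}=-\rho e^{-\mathrm i\psi}.$$

**Lemma 5.1.** *If $\eta$ is below a suitable absolute constant, there are $g_0,g_1\in\mathbb C$ with $g_0+g_1=-1+O(\sigma\tau)$ and the following property. Define $M$-periodic sequences in $\mathbb C^2$ by*
$$g^l=\big(g_0\zeta^l,\ g_1(\omega\zeta)^l\big),\qquad p^l=\Big(\big(1-\tfrac{\eta^2g_0}{m_0}\big)\zeta^l,\ \big(Y-\tfrac{\eta^2g_1}{m_1}\big)(\omega\zeta)^l\Big).$$
*Then $f_0=\langle g^l,p^l\rangle$ is independent of $l$, and $\langle g^l,p^{l+j}\rangle<f_0$ whenever $M\nmid j$.*

**Proof.** Take $g_0=e^{-\mathrm i\chi_0}$ and $g_1=-2e^{-\mathrm i\chi_1}$, with real $\chi_0,\chi_1$ to be chosen. Then
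$$\langle g^l,p^{l+j}\rangle=\operatorname{Re}\big[\zeta^j(Z_0+\omega^jZ_1)\big], \tag{5.2}$$
where
$$Z_0=e^{\mathrm i\chi_0}-\eta^2/m_0,\qquad Z_1=2\rho e^{-\mathrm i\psi}\big[e^{\mathrm i\chi_1}-2e^{\mathrm i\tau}\sin\tau\,(\cot\alpha+\mathrm i\sigma)\big].$$

Choose $\chi_1$ near zero so that
$$\sin(\chi_1-4\tau)=\operatorname{Im}\big[2e^{-3\mathrm i\tau}\sin\tau\,(\cot\alpha+\mathrm i\sigma)\big].$$
The right side is $O(\sigma\tau+\eta\tau)$, so $\chi_1=O(\sigma\tau)$. With this choice, the bracket in $Z_1$ equals $e^{4\mathrm i\tau}$ times a real number $1+O(\eta)$. By (5.1),
$$\arg Z_1=4\tau-\psi,\qquad |Z_1|=2\rho\,(1+O(\eta)),\qquad\operatorname{Im}Z_1=-2\tau\,(1+O(\eta)).$$

Next choose $\chi_0$ near zero so that $\sin\chi_0=\operatorname{Im}(\eta^2/m_0-Z_1)$. Then $\chi_0=O(\sigma\tau)$, which gives the claim about $g_0+g_1$. Since $\rho\le\eta$, the number $f_0=Z_0+Z_1$ is real and equals $1+O(\eta)$. Also $\arg Z_0=2\tau(1+O(\eta))$. Therefore, for small $\eta$,
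$$\arg(Z_1/Z_0)=-\psi+2\tau(1+O(\eta))\in(-\psi,0).$$

The powers of $\omega$ are spaced by the angle $2\psi$. It follows that $|Z_0+\omega^jZ_1|<f_0$ when $m\nmid j$. If $m\mid j$ but $M\nmid j$, then (5.2) equals $f_0\cos(2j\tau)<f_0$. ∎

The lemma says that $p^l$ is the unique maximizer of $\langle g^l,\cdot\rangle$ over the polytope with vertices $p^1,\dots,p^M$. We encode this polytope by constrained unknowns that are shared by all subdomains.

**Theorem 5.2.** *There are absolute constants $C_*$ and $\Gamma_*$ with the following property. For all $m\ge2$, $\bar\Gamma\ge\Gamma_*$ and $\beta\ge0$, there are an LCP with a positive definite matrix and a finite obstacle, and a covering by $m$ subdomains, such that*
$$N=m,\qquad\Gamma\le\bar\Gamma,\qquad\tan\theta\le C_*\frac{1+2\beta}{\bar\Gamma\,(m+\beta)},$$
*and Algorithm 2, run in the fixed order $1,\dots,m$, has a nonconstant periodic sequence of iterates.*

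**Proof.** Let $M$ be large enough for Lemma 5.1. Its value is fixed at the end.

*The problem.* The unknowns are $x=(y,u)\in\mathbb C^m\times\mathbb R^M$, with the entries of $u$ indexed modulo $M$. Subdomain $j$ consists of $y_j$ and all of $u$, so $N=m$. Define
$$\Sigma y=\sum_jy_j,\qquad\Phi y=\Big(\sum_jy_j,\ \sum_j\omega^jy_j\Big),\qquad Uu=\sum_lu_lp^l .$$
For real parameters $a>0$, $\nu$ and $0<\varepsilon\le1$, let
$$\langle Ax,x'\rangle=\langle(a-\mathrm i\nu)\Sigma y,\Sigma y'\rangle+\eta^{-2}\langle\Phi y-Uu,\ \Phi y'-Uu'\rangle+\varepsilon\langle x,x'\rangle .$$
The term containing $\nu$ is the skew part. Hence $A$ is positive definite, and $\tan\theta\le|\nu|/a$.

Let $F$ vanish in the $y$-components and equal $(1+\beta)\varepsilon-f_0$ in every $u$-component. The obstacle is zero for $u$. For $y$, take a finite obstacle below all values of the periodic sequence defined next.

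*The orbit.* Put $c_1=(1-\bar\zeta)/(1-\bar\zeta^m)$. For $l\in\mathbb Z$, let $z^l=(y^l,u^l)$, where $u^l$ is the $l$th unit vector and
$$y^l_j=c_1\zeta^{l'},\qquad l'=\max\{q\le l:\ q\equiv j\ (\mathrm{mod}\ m)\}.$$
Then $z^l-z^{l-1}\in V_j$ for $j\equiv l\pmod m$. Summing two geometric series gives $\Phi y^l=(\zeta^l,Y(\omega\zeta)^l)$. By the definition of $p^l$,
$$\eta^{-2}(\Phi\tilde y^l-U\tilde u^l)=g^l. \tag{5.3}$$

We show that the visit to subdomain $j\equiv l$ takes $z^{l-1}$ to $z^l$. For this step, the vector $\lambda$ in (2.2) is the restriction of $S\tilde z^l+Kz^l-F$ to that subdomain.

By (5.3), the $u_q$-component of $\lambda$ is
$$f_0-\langle g^l,p^q\rangle+\varepsilon(\tilde u^l_q-1-\beta).$$
It vanishes for $q\equiv l\pmod M$. By Lemma 5.1, it is positive for every other $q$ if $\varepsilon$ is small enough. This is the required complementarity for $u^l$.

Put $c_2=c_1+\beta(1-\bar\zeta)$. Since $\omega^j=\omega^l$, the $y_j$-component of $\lambda$ is
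$$\zeta^l\,(am_0-\mathrm i\nu+g_0+g_1+\varepsilon c_2).$$
Decrease $\varepsilon$ until $\varepsilon|c_2|\le\sigma\tau$. Then define the real numbers $a$ and $\nu$ by
$$am_0-\mathrm i\nu=-g_0-g_1-\varepsilon c_2 .$$
The $y_j$-component now vanishes. Both $m_0$ and the right side equal $1+O(\sigma\tau)$. Thus $a=1+O(\sigma\tau)$ is positive for small $\eta$, and $\nu=O(\sigma\tau)$. In particular,
$$\tan\theta=O(\sigma/M). \tag{5.4}$$

The local problems are uniquely solvable. Hence Algorithm 2, started at $z^0$, produces $x^k=z^{km}$. This sequence is periodic. It is not constant, because $\Sigma y^{km}=\zeta^{km}$ and $M>m$.

*The overlap constant.* Let $\Theta_i$ equal $1$ on $y_i$, $1/m$ on $u$, and $0$ elsewhere. Take $v=(y_j,u)\in V_j$ and put $v'=(y_j,0)$. Then
$$\|v'\|^2=(a+2\eta^{-2}+\varepsilon)|y_j|^2,\qquad\|v\|^2\ge a|y_j|^2,$$
so $\|v'\|=O(\eta^{-1})\|v\|$. We have $\Theta_iv=(v-v')/m$ for $i\ne j$, and $\Theta_jv=v'+(v-v')/m$. Therefore
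$$\Gamma=O(\eta^{-1})=O\big(M/(m+\beta)\big). \tag{5.5}$$

*Choice of $M$.* Let $M$ be the least multiple of $m$ with $M\ge c_*\bar\Gamma(m+\beta)$. If $c_*\bar\Gamma\ge2$, then $2m\le M\le2c_*\bar\Gamma(m+\beta)$. By (5.5), a sufficiently small absolute constant $c_*$ ensures $\Gamma\le\bar\Gamma$. By (5.1), $\eta$ is as small as required once $\bar\Gamma$ exceeds an absolute constant $\Gamma_*$. Finally, (5.4) gives the bound on $\tan\theta$. ∎

Let $\gamma^*(N,\Gamma,\beta)$ be the supremum of the numbers $g$ with the following property: Algorithm 2 converges to the solution for all data and sweep orders whenever $\tan\theta\le g$, the neighbour number is at most $N$, and the overlap constant is at most $\Gamma$. Theorems 4.3(a) and 5.2 give the following conclusion.

**Theorem 5.3.** *For all integers $N\ge2$, all $\Gamma\ge\Gamma_*$ and all $\beta\ge0$,*
$$\frac1{20}\cdot\frac{1+2\beta}{\Gamma(N+\beta)}\ \le\ \gamma^*(N,\Gamma,\beta)\ \le\ C_*\,\frac{1+2\beta}{\Gamma(N+\beta)} .$$

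**Remark 5.1.** The cycles are caused by the overlap. Assign $u$ to the first subdomain only. The overlap constant becomes $1$, so for $\bar\Gamma\ge20C_*$, Theorem 4.3(a) gives convergence on the same LCP. Also, $\gamma^*\le2C_*/\Gamma$ for every $\beta$. Hence Theorem 4.3(b) does not extend to overlapping subdomains.
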